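# Partial Rebalancing and Optimal Tracking of the Best Stocks

Claude

*Autonomous unpublished manuscript*

## Abstract

A partially rebalanced portfolio moves a fixed fraction of the way back to its target in each period. Its wealth is a sum over the routes that money can take through the stocks. We determine which of its guarantees a polynomial-time investor can match without knowing the target. Matching its whole wealth on every market is intractable if learning parity with noise is subexponentially hard, even for half rebalancing with bounded price moves. In contrast, a simple profit-taking algorithm matches its best route on every market, and matches its whole wealth in every random market in which it is log-optimal.

The same algorithm closes the gap left in Freund's problem of tracking a small set of experts. Against $K$ holding periods spent in an unknown set of $m$ out of $n$ stocks, it takes $O(n)$ time per period and exceeds the minimax regret by $O(\sqrt{Km\log n}+\log T)$. Previous efficient algorithms had bounds whose excess is linear in $K$, with a logarithmic coefficient.

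## 1. Introduction

In online portfolio management an investor divides her wealth among $n$ stocks in each of $T$ periods, and an adversary then sets the prices. Since Cover (1991), the usual benchmark has been the best constant-rebalanced portfolio (CRP) in hindsight. Against it, low regret and fast computation are compatible. Agarwal et al. (2006) obtained both with the Online Newton Step when price relatives are bounded below. Jézéquel et al. (2022) and Jouanne et al. (2026) obtained regret $O(n\log T)$ efficiently without that assumption.

Agarwal et al. attributed their experimental results to tracking the best stock. They asked for a combination of this ability with the heuristic of Borodin et al. (2004), which transfers money from recent winners to laggards. We study the simplest family that has both features: after every period, a fixed matrix says how the money in each stock is redistributed. Its central member is *partial rebalancing*, which interpolates between buy-and-hold and a CRP. With a uniform target, this is the Fixed Share rule of Herbster and Warmuth (1998), used for portfolios by Singer (1997).

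Learning the target contains a problem of Freund, recorded by Bousquet and Warmuth (2002). Suppose that the benchmark holds one stock at a time, has $K$ holding periods, and uses only $m$ different stocks. An exponential-time mixture has regret about

$$m\log\frac nm+K\log m+K\log\frac TK .$$

The three terms name the stocks, their order, and the switching times. Finding the best such benchmark is NP-hard. Bousquet and Warmuth nevertheless gave an efficient algorithm, but it pays for the switching times twice. Koolen et al. (2012) and Robinson and Herbster (2021) sharpened the bound, leaving an excess of about $(K-m)\log(T/K)$. Fixed Share has excess about $(K-m)\log(n/m)$. To our knowledge, no polynomial-time algorithm was known to avoid both. The dynamic regret bounds of Zhang et al. (2026) address a different question, as they measure how far the benchmark moves.

Our algorithm, Take-Profit, makes the excess sublinear in $K$, and does the same for every target and every rebalancing rate. The earlier algorithms in effect guess when each stock becomes good, and guess again when it stops being good. The second guess can be avoided by selling part of a position whenever it grows past a threshold. The gain is then already set aside when the stock turns.

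We also show that two natural strengthenings are impossible under assumptions on learning parity with noise (LPN). Table 1 summarizes the results.

*Table 1. Can a polynomial-time investor achieve regret $\mathrm{poly}(n)\,T^{1-\delta}$?*

| Transfer matrix | Against the best route | Against the whole wealth |
|---|---|---|
| Rank one (CRP) | Yes (known) | Yes (known) |
| Partial rebalancing | Yes (Theorem 1) | No (Theorem 5), but yes where it is log-optimal (Theorem 1) |
| Rank two | No (Theorem 5) | No (Theorem 5) |

Several ingredients are borrowed. Our accounts are specialists in the sense of Freund et al. (1997), which Koolen et al. (2012) applied to Freund's problem. At rebalancing rate one the algorithm becomes Soft-Bayes (Orseau et al., 2017). Setting gains aside is the idea behind Doob's upcrossing inequality and the strategies of Dawid et al. (2011) and Koolen and Vovk (2014). The rank-two reduction adapts the encoding of parities in automata by Kearns et al. (1994) and Mossel and Roch (2006).

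## 2. Notation and Preliminaries

In period $t=1,\dots,T$ the investor chooses $\mathbf p_t$ in the simplex $S_n$ and then sees a nonzero price relative vector $\mathbf r_t\in\mathbb R^n_{\ge0}$. Her final wealth is $W(\mathrm{Alg})=\prod_t\mathbf p_t\cdot\mathbf r_t$. Her regret against a benchmark of value $U$ is $\log U-\log W(\mathrm{Alg})$. The horizon $T\ge2$ is known. Logarithms are natural, $H$ is the binary entropy, and $x_+=\max(x,0)$. Our running times count arithmetic operations.

A *route* is a sequence of stocks $(i_1,\dots,i_T)$, and its *return* is $\prod_t\mathbf r_t(i_t)$. A *run* is a maximal interval on which the route is constant. Let $\mathcal R(K,m)$ be the set of routes with at most $K$ runs and at most $m$ different stocks.

A *transfer strategy* consists of an initial portfolio $\mathbf h_1$ and a row-stochastic matrix $\mathbf M$. After each period it sends a fraction $\mathbf M(i,j)$ of the money in stock $i$ to stock $j$. Its wealth is

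$$W=\sum_{i_1,\dots,i_T}\mathbf h_1(i_1)\prod_{t=2}^T\mathbf M(i_{t-1},i_t)\prod_{t=1}^T\mathbf r_t(i_t).\tag{1}$$

Its *best-route value* $V$ is the largest term of this sum. Thus $\log V$ is the best log-return of a route after subtracting the route's description length under $\mathbf M$. This is the usual form of a tracking guarantee.

The *partially rebalanced portfolio* with rate $\varepsilon\in[0,1]$ and target $\mathbf b\in S_n$ has

$$\mathbf h_1=\mathbf b,\qquad \mathbf M(i,j)=(1-\varepsilon)\mathbf 1[i=j]+\varepsilon\,\mathbf b(j).$$

We write $W(\varepsilon,\mathbf b)$ and $V(\varepsilon,\mathbf b)$ for its two values. Rate $1$ gives a CRP and rate $0$ gives buy-and-hold.

Without a limit on computation, all these benchmarks allow logarithmic regret. If every entry of $(\mathbf h_1,\mathbf M)$ keeps at least a fraction $T/(T+1)$ of its value, then (1) falls by at most a factor $e$. The volume argument of Blum and Kalai (1999) therefore gives the uniform mixture of all transfer strategies regret $O(n^2\log T)$.

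## 3. Take-Profit

The algorithm, shown in Figure 1, keeps a set of accounts. Each account has a *stake* in one stock and a *reserve*. All amounts are measured in units of the investor's current wealth, and reserves are unaffected by price moves. After each period an account moves part of its stake into the reserve and makes a small new purchase.

---

**Take-Profit (TP)**

There are $N$ accounts, at least one for each stock. An account has a stock $i$, parameters $\varepsilon\in[0,1]$ and $\beta,\lambda>0$, and one of two rules:

$$\text{cap: } f(y)=\min(y,\,1-\varepsilon),\qquad\qquad \text{share: } f(y)=(1-\varepsilon)\min(y,1).$$

Its state is a pair $(v_t,a_t)$. Its reserve is $v_t$ and its stake is $\lambda a_tv_t$.

- Start every account at $a_1=\beta$ and $v_1=1/(N(1+\lambda\beta))$.
- In period $t$, let $\mathbf p_t(i)$ be proportional to the total stake in stock $i$.
- On seeing $\mathbf r_t$, set $\mathbf z_t=\mathbf r_t/(\mathbf p_t\cdot\mathbf r_t)$ and update every account by

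$$y_t=a_t\,\mathbf z_t(i),\qquad a_{t+1}=\beta+f(y_t),\qquad v_{t+1}=v_t\,\frac{1+\lambda y_t}{1+\lambda a_{t+1}}.$$

---

*Figure 1. The Take-Profit algorithm.*

All stakes stay positive, so $\mathbf p_t\cdot\mathbf r_t>0$. A period takes $O(N)$ time and space.

For a version that needs no tuning, let $\Gamma=\{\ell^2/T:\ell=0,1,\dots,\lceil\sqrt T\rceil\}$. The *full grid* has one account for each stock, each rule, each $\varepsilon\in\Gamma\cap[0,1]$, each $\beta\in\Gamma\setminus\{0\}$, and each $\lambda\in\{1,\frac12,\frac14,\dots\}$ with $\lambda\ge1/(2\sqrt T)$. It has $N=O(nT\log T)$ accounts.

**Theorem 1.** *Take-Profit satisfies the following bounds, with no lower bound on the price relatives.*

1. *Let $2\le m<n$ and $1\le K\le(1-1/m)T$, and put*
$$B=m\log\frac nm,\qquad I=B+K\log(m-1)+T\,H(K/T).$$
*Use one cap account per stock, with $\beta=\frac{K}{(m-1)T}$, $\varepsilon=m\beta$ and $\lambda=\sqrt{B/(2K)}$. On every market, the regret against the return of every route in $\mathcal R(K,m)$ is at most*
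$$I+2\sqrt{2KB}.$$

2. *Use the full grid. Let $\varepsilon\in[0,1]$, let $\mathbf b$ have $m$ nonzero entries, and put*
$$\Delta=m\log(nT)+\sqrt{\varepsilon T\,m\log(nT)}.$$
*On every market,*
$$\log V(\varepsilon,\mathbf b)-\log W(\mathrm{TP})\le O(\Delta).$$

3. *In the setting of part 2, let $\mathbf h_t$ be the portfolio that the strategy $(\varepsilon,\mathbf b)$ holds in period $t$. Suppose that the market is random, that $\mathbf h_t\cdot\mathbf r_t>0$ almost surely, and that*
$$\mathbb E\left[\frac{\mathbf r_t(i)}{\mathbf h_t\cdot\mathbf r_t}\;\middle|\;\mathbf r_1,\dots,\mathbf r_{t-1}\right]\le1\quad\text{for all }i,t.\tag{2}$$
*Then $\mathbb E[\log W(\varepsilon,\mathbf b)-\log W(\mathrm{TP})]\le O(\Delta)$.*

The implied constants are absolute. Condition (2) is the Kuhn–Tucker condition for $\mathbf h_t$ to be log-optimal (Algoet & Cover, 1988), and it requires neither independence nor stationarity. Section 3.1 compares $I$ with the minimax regret.

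The analysis gives each account a nonnegative *score* $g(y_t)$ in period $t$, where

$$g(y)=(\varepsilon+\log y)_+\ \ \text{(cap)},\qquad\qquad g(y)=\varepsilon\min(y,1)+(\log y)_+\ \ \text{(share)}.$$

Lemma 2 shows that a stock which beats the investor over an interval gives its account a large score. Lemma 3, proved after the theorem, shows that the scores cannot be large. It states that any $m$ accounts with a common $\lambda$ satisfy

$$\sum_{j=1}^m\sum_{t=1}^T g_j(y_{j,t})\;\le\;\Big(1+\frac1\lambda\Big)m\log\frac Nm+(1+\lambda)\,T\sum_{j=1}^m\beta_j.\tag{3}$$

**Lemma 2.** *Consider a cap account on stock $i$, and let $\sigma=1-\varepsilon+\beta$. For every interval $[t_0,t_1]$,*

$$\log\beta+(t_1-t_0)\log\sigma+\sum_{t=t_0}^{t_1}\big(\varepsilon+\log\mathbf z_t(i)\big)\;\le\;\sum_{t=t_0}^{t_1}g(y_t).$$

*Proof.* We may assume that $\mathbf z_t(i)>0$ throughout the interval. Let $u_t=\min(e^{\varepsilon}y_t,1)$, so that $\varepsilon+\log y_t=g(y_t)+\log u_t$. Since $y_t=a_t\mathbf z_t(i)$,

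$$\varepsilon+\log\mathbf z_t(i)=g(y_t)+\log u_t-\log a_t.\tag{4}$$

Because $(1-\varepsilon)e^{\varepsilon}\le1$, we have $\min(y_t,1-\varepsilon)\ge(1-\varepsilon)u_t$. Also $\beta\ge\beta u_t$. Hence $a_{t+1}\ge\sigma u_t$.

Now sum (4) over the interval. For $t<t_1$ we have $\log u_t-\log a_{t+1}\le-\log\sigma$. The two remaining terms satisfy $\log u_{t_1}\le0$ and $-\log a_{t_0}\le-\log\beta$. □

The lemma charges $\log(1/\beta)$ for the start of the interval and nothing for its end. This is where the second payment for the switching times disappears.

*Proof.* **(Theorem 1)**

**Part 1.** The assumption on $K$ gives $\varepsilon\le1$ and $\sigma=1-K/T\ge\beta$. Take a route with $K'\le K$ runs and a set of $m$ stocks that contains it. The regret against its return is $\sum_t\log\mathbf z_t(i_t)$.

Apply Lemma 2 to every run. Runs in the same stock are disjoint and scores are nonnegative, so (3) gives

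$$K'\log\beta+(T-K')\log\sigma+\varepsilon T+\sum_t\log\mathbf z_t(i_t)\le\Big(1+\frac1\lambda\Big)B+(1+\lambda)\varepsilon T.$$

As $\sigma\ge\beta$, the regret is at most

$$K\log\frac1\beta+(T-K)\log\frac1\sigma+B+\frac B\lambda+\lambda\varepsilon T.$$

The first three terms add up to $I$. Since $\varepsilon T\le2K$, the last two add up to at most $2\sqrt{2KB}$.

**Part 2.** We first select accounts from the grid. Let $S$ be the support of $\mathbf b$, and let $B'=m\log N\ge1$.

- Let $\varepsilon_0$ be the largest point of $\Gamma$ that is at most $\varepsilon$.
- For $i\in S$, let $\beta_i$ be the smallest positive point of $\Gamma$ that is at least $\varepsilon\mathbf b(i)$.
- Let $\lambda$ be the largest power of $\frac12$ that is at most $\min\{1,\sqrt{B'/(\varepsilon T)}\}$, with $\lambda=1$ if $\varepsilon=0$. This value is in the grid.

Then $(\varepsilon-\varepsilon_0)T\le2\sqrt{\varepsilon T}$ and $T\beta_i\le(\sqrt{\varepsilon T\mathbf b(i)}+1)^2$. By Cauchy–Schwarz, $T\sum_i\beta_i\le(\sqrt{\varepsilon T}+\sqrt m)^2$. For either rule, applying (3) to the accounts $(i,\varepsilon_0,\beta_i,\lambda)$ gives

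$$\sum_{i\in S}\sum_t g(y_{i,t})-\varepsilon_0T\le\Big(1+\frac1\lambda\Big)B'+\lambda\varepsilon T+6\sqrt{m\varepsilon T}+2m=O(\Delta).\tag{5}$$

Now use the cap accounts. A nonzero term of (1) belongs to a route inside $S$. Its coefficient has three kinds of factors:

- the initial factor $\mathbf b(i_1)\le1\le T\beta_{i_1}$;
- a factor $\varepsilon\mathbf b(i)\le\beta_i$ for each switch into stock $i$;
- a factor $1-\varepsilon+\varepsilon\mathbf b(i)\le1-\varepsilon_0+\beta_i$ for each stay in stock $i$.

Summing Lemma 2 over its runs therefore gives

$$\log V(\varepsilon,\mathbf b)-\log W(\mathrm{TP})\le\log T+\sum_{i\in S}\sum_tg(y_{i,t})-\varepsilon_0T,$$

and (5) completes the proof.

**Part 3.** Use the share accounts with the same parameters. Sums over $i$ range over $S$, and a logarithm with coefficient zero contributes zero. Define

$$\mathbf q_t(i)=\frac{\mathbf h_t(i)\mathbf r_t(i)}{\mathbf h_t\cdot\mathbf r_t},\qquad\text{so that}\qquad\mathbf h_{t+1}=(1-\varepsilon)\mathbf q_t+\varepsilon\mathbf b.$$

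By (2), the conditional mean of $\mathbf q_t$ is at most $\mathbf h_t$ in every coordinate. Both are probability vectors, so they are equal. Put $\hat y_{i,t}=\min(y_{i,t},1)$ and

$$D_t=\sum_i\mathbf h_t(i)\log\frac{\mathbf h_t(i)}{a_{i,t}},\qquad Q_t=\sum_i\mathbf q_t(i)\log\frac{\hat y_{i,t}}{\mathbf q_t(i)},\qquad \zeta_t=\sum_i\big(\mathbf q_t(i)-\mathbf h_t(i)\big)\log\frac{\mathbf h_t(i)}{a_{i,t}}.$$

We have $1/T\le a_{i,t}\le5$. Hence $-\log(5m)\le D_t\le\log T$, and $\zeta_t$ is integrable with mean zero.

Whenever $\mathbf q_t(i)>0$,

$$\mathbf h_t\cdot\mathbf z_t=\frac{\mathbf h_t(i)}{a_{i,t}}\cdot\frac{y_{i,t}}{\mathbf q_t(i)}.$$

Taking logarithms and averaging with weights $\mathbf q_t(i)$ gives

$$\log(\mathbf h_t\cdot\mathbf z_t)=D_t+\zeta_t+Q_t+\sum_i\mathbf q_t(i)(\log y_{i,t})_+.\tag{6}$$

The share rule gives $a_{i,t+1}\ge(1-\varepsilon)\hat y_{i,t}+\varepsilon\mathbf b(i)$. By the log-sum inequality, $D_{t+1}\le-(1-\varepsilon)Q_t$, that is, $Q_t\le\varepsilon Q_t-D_{t+1}$.

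By Jensen's inequality, $Q_t\le\log\sum_i\hat y_{i,t}$. This is at most $\sum_i\hat y_{i,t}-1$ and also at most $\log m$. Therefore

$$\varepsilon Q_t\le\varepsilon_0\Big(\sum_i\hat y_{i,t}-1\Big)+(\varepsilon-\varepsilon_0)\log m.$$

Substituting into (6), and using $\mathbf q_t(i)\le1$, we get

$$\log(\mathbf h_t\cdot\mathbf z_t)\le D_t-D_{t+1}+\zeta_t+\sum_ig(y_{i,t})-\varepsilon_0+(\varepsilon-\varepsilon_0)\log m.$$

The left sides add up to the regret. By (5), its expectation is at most $\log(5mT)+O(\Delta)+2\sqrt{\varepsilon T}\log m=O(\Delta)$. □

**Lemma 3.** *Inequality (3) holds on every market, for every set of $m$ accounts with a common $\lambda$.*

*Proof.* Call $w_t=v_t(1+\lambda a_t)$ the capital of an account. The update gives

$$w_{t+1}=v_t(1+\lambda y_t)=w_t+\lambda a_tv_t\,(\mathbf z_t(i)-1).$$

The stakes are proportional to $\mathbf p_t$, and $\mathbf p_t\cdot\mathbf z_t=1$. So the total capital of all accounts stays equal to $1$.

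Fix an account and let $\theta=\lambda/(1+\lambda)$. We claim that for all $y\ge0$,

$$\log\frac{1+\lambda y}{1+\lambda f(y)}\ge\theta\,g(y).\tag{7}$$

The left side is nonnegative because $f(y)\le y$. The weighted AM–GM inequality and the bound $f(y)\le1-\varepsilon$ give

$$1+\lambda y\ge(1+\lambda)y^\theta,\qquad 1+\lambda f(y)\le(1+\lambda)(1-\theta\varepsilon)\le(1+\lambda)e^{-\theta\varepsilon}.$$

So the left side is also at least $\theta(\varepsilon+\log y)$. This proves (7) for the cap rule, and for the share rule when $y\ge1$. For the share rule with $y<1$, the inequality $\log x\ge1-1/x$ bounds the left side below by $\varepsilon\lambda y/(1+\lambda y)\ge\theta\varepsilon y$.

Next, $1+\lambda a_{t+1}\le(1+\lambda f(y_t))e^{\lambda\beta}$. Together with (7), this gives

$$\log v_{t+1}-\log v_t\ge\theta g(y_t)-\lambda\beta.$$

Since $a_{T+1}\ge a_1$, we have $v_{T+1}/v_1\le w_{T+1}/w_1=Nw_{T+1}$. Summing over $t$ and dividing by $\theta$,

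$$\sum_tg(y_t)\le\Big(1+\frac1\lambda\Big)\log(Nw_{T+1})+(1+\lambda)\beta T.$$

Add these bounds over the $m$ accounts. Their final capitals total at most $1$, so concavity gives $\sum_j\log(Nw_{j,T+1})\le m\log(N/m)$. □

### 3.1. Minimax Tracking

We now compare part 1 with the best that any algorithm can do, regardless of running time.

**Theorem 4.** *In the setting of Theorem 1, part 1, suppose that $K\ge m$. Let $R^*$ be the minimax regret against the best return in $\mathcal R(K,m)$. With $O(n)$ time and space per period, Take-Profit has regret at most*

$$R^*+2\sqrt{2Km\log(n/m)}+m+2\log(T+1).$$

*This is $(1+o(1))R^*$ whenever $K$ and $mT/K$ tend to infinity, uniformly in $n$.*

*Proof.* To each route assign the market in which $\mathbf r_t$ is the indicator vector of $i_t$. The route has return $1$ there. The wealth of any algorithm, summed over all $n^T$ such markets, equals $1$. Hence $R^*\ge\log|\mathcal R(K,m)|$.

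Count only the routes with exactly $K$ runs whose first $m$ runs use distinct stocks. This gives

$$|\mathcal R(K,m)|\ge\frac{n!}{(n-m)!}\,(m-1)^{K-m}\binom{T-1}{K-1}.$$

We have $n!/(n-m)!\ge(n/e)^m$ and $\binom{T-1}{K-1}\ge e^{TH(K/T)}/(T+1)^2$. Thus $R^*\ge I-m-2\log(T+1)$, and the bound follows from Theorem 1.

For the last statement let $L=\log((m-1)T/K)$, so that $I\ge B+KL$. Then

$$2\sqrt{2KB}\le I\sqrt{2/L},\qquad m\le I/L,\qquad \log(T+1)\le L+\log(2K).$$

All three are $o(I)$ as $K,L\to\infty$. □

Freund's problem was posed for prediction with expert advice, and the upper bound carries over directly. A loss is $\eta$-mixable (Vovk, 1998) if, for every distribution $\mathbf p$ on the experts, some prediction has loss at most $-\frac1\eta\log\sum_i\mathbf p(i)e^{-\eta\ell(i)}$ on every outcome. Feeding $\mathbf r_t(i)=e^{-\eta\ell_t(i)}$ to Take-Profit then gives regret at most $(I+2\sqrt{2KB})/\eta$.

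The full grid also adapts to uneven use of the stocks. Suppose that a route has $K$ runs, of which $K_i$ are in stock $i$. Taking $\varepsilon=K/T$ and $\mathbf b(i)=K_i/K$ in part 2 bounds the regret against its return by

$$\sum_iK_i\log\frac K{K_i}+T\,H(K/T)+O(\Delta).$$

Finally, any online strategy can be listed as an additional stock. The same bounds then cover repeated switching among stocks, the Online Newton Step, and copies of the heuristic of Borodin et al.

## 4. Hardness Results

Call an algorithm *efficient against* a benchmark if it runs in time $\mathrm{poly}(n,T)$ and has expected regret at most $n^CT^{1-\delta}$ on every market, for some constants $C$ and $\delta>0$. It may be randomized and may hold any portfolios.

In the LPN problem of dimension $d$, we may draw independent samples $(x,\ell)$, with $x$ uniform in $\mathbb F_2^d$ and $\ell\in\{\pm1\}$. We must distinguish two cases.

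- In the *null* case, $\ell$ is a uniform sign independent of $x$.
- In the *planted* case, $\ell=(-1)^{\langle s,x\rangle}\nu$. Here $s$ is a fixed secret, and the independent sign $\nu$ equals $-1$ with probability $1/4$.

The best known running time is $2^{O(d/\log d)}$ (Blum et al., 2003).

**Theorem 5.**

1. *If some algorithm is efficient against $\max_{\mathbf b}W(\frac12,\mathbf b)$, then LPN can be solved in time $2^{O(\sqrt d\log d)}$. This holds even if all price relatives are promised to lie in $[3/8,13/8]$.*
2. *If some algorithm is efficient against the largest $V$, or the largest $W$, among transfer strategies with matrices of rank at most two, then LPN can be solved in polynomial time.*

Both proofs build a market in which a large profit certifies the planted case. Call a random market *fair* if every price relative has mean $1$ given the earlier periods.

**Lemma 6.** *Let $R\ge2$ and $0<\gamma\le1$. Suppose that, for every $T$, LPN samples can be converted in time $\mathrm{poly}(n,T)$ into a market of length $T$ with price relatives at most $R$. Suppose that this market is fair in the null case, and that the benchmark $U$ satisfies $\mathbb E\log U\ge\gamma T-1$ in the planted case. Then an algorithm that is efficient against $U$ solves LPN in time $\mathrm{poly}(n,R,1/\gamma)$.*

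*Proof.* Let $p=\gamma/(4\log R)$. Choose $T=\mathrm{poly}(n,R,1/\gamma)$ so that $n^CT^{1-\delta}+1\le\gamma T/2$ and $e^{-\gamma T/4}\le p/100$. Run the algorithm, and test whether $\log W(\mathrm{Alg})\ge\gamma T/4$.

In the null case the wealth has mean $1$, so the test passes with probability at most $p/100$. In the planted case the log-wealth has mean at least $\gamma T/2$ and never exceeds $T\log R$, so the test passes with probability at least $p$. Repeat the test $\lceil3/p\rceil$ times, and answer "planted" if it ever passes. □

### 4.1. Half Rebalancing

A half-rebalanced portfolio reacts with a lag to changes in its own wealth. We use the lag to store a number, and use prices to multiply that number by one secret sign after another. The price moves are arranged to have no effect on wealth when the lag is zero. This keeps the loss from volatility below the signal.

*Proof.* **(Theorem 5, part 1)** By padding, assume that $d=k^2$. Split $s$ and $x$ into $k$ pieces $s_j,x_j\in\mathbb F_2^k$. The market has a stock $0$ and a pair of stocks $(j,u,\pm)$ for each $j\in\{1,\dots,k\}$ and $u\in\mathbb F_2^k$. Thus $n=1+2k2^k$. Put

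$$c=\frac1{2k+1},\qquad\kappa=(c/8)^k,\qquad\eta=\frac{\kappa}{16c},\qquad L=\lceil\log_2(256/\kappa^2)\rceil.$$

**The market.** Each sample $(x,\ell)$ produces a block of periods numbered $0,\dots,k+L$. Draw independent uniform signs $\rho_0,\dots,\rho_{k-1}$, and set $\rho_k=(-1)^k\ell$. All price relatives equal $1$, except the following.

| Stock | Period | Price relative |
|---|---|---|
| $0$ | $0$ | $1+\eta\rho_0$ |
| $(j,u,\pm)$ | $j-1$ | $1\pm\rho_{j-1}/2$ |
| $(j,u,\pm)$ | $j$ | $1+\frac12\rho_j(-1)^{\langle u,x_j\rangle}(\pm1-\rho_{j-1}/4)$ |

These values lie in $[3/8,13/8]$. Periods left over after the last complete block have constant prices. Every move in period $t\le k$ is $\rho_t$ times a function of $x$ and the earlier signs. In the null case $\rho_t$ is uniform and independent of these, so the market is fair.

**The benchmark.** In the planted case, let $\mathbf b$ give weight $c$ to stock $0$ and to each stock $(j,s_j,\pm)$. Suppose that a block starts with holdings $\mathbf b$, and let $X_t$ be the wealth after period $t$. A stock in the support whose price has not moved before period $t$ is held in amount $cA_t$ during that period, where

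$$A_0=1,\qquad A_{t+1}=(A_t+X_t)/2.$$

Define the lag $G_t=X_t-A_t$.

The first move of a pair does not change the wealth, because its two stocks are then held in equal amounts. In particular, $G_0=X_0-1=c\eta\rho_0$. In period $j\in\{1,\dots,k\}$, the stocks $(j,s_j,\pm)$ are held in amounts

$$\frac c2\Big(A_{j-1}+X_{j-1}\pm\frac{\rho_{j-1}}2A_{j-1}\Big).$$

Multiply these amounts by the second move of the pair, and add. With $\xi_j=-\rho_{j-1}\rho_j(-1)^{\langle s_j,x_j\rangle}$, the result is

$$X_j-X_{j-1}=\frac c8\,\xi_jG_{j-1},\qquad\text{and hence}\qquad G_j=\Big(\frac12+\frac c8\xi_j\Big)G_{j-1}.\tag{8}$$

It follows that $|G_j|\le c\eta(5/8)^j$ and $|X_k-1|\le2c\eta=\kappa/8$.

**The expected profit.** The signs $\rho_0,\xi_1,\dots,\xi_{k-1}$ are independent and uniform, and they are independent of $\nu$. Multiplying the definitions of $\xi_1,\dots,\xi_k$ gives

$$\xi_k=\nu\,\rho_0\,\xi_1\cdots\xi_{k-1}.$$

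So the wealth increments before period $k$ have mean zero. By (8), the last increment is

$$X_k-X_{k-1}=\frac c8\,c\eta\,\nu\prod_{j<k}\Big(\frac{\xi_j}2+\frac c8\Big),$$

whose mean is $c\eta\kappa/2=\kappa^2/32$. Since $\log(1+u)\ge u-u^2$ for $|u|\le\frac12$,

$$\mathbb E\log X_k\ge\frac{\kappa^2}{32}-\frac{\kappa^2}{64}=\frac{\kappa^2}{64}.$$

**Joining the blocks.** After the $L$ periods of constant prices, the holdings are at least $(1-2^{-L})X_k\mathbf b$ in every coordinate. Holdings evolve by nonnegative linear maps, so discarding the excess can only lower the final wealth. As $\log(1-2^{-L})\ge-\kappa^2/128$, each block contributes at least $\kappa^2/128$ to $\mathbb E\log W(\frac12,\mathbf b)$.

Lemma 6 therefore applies with $R=2$ and $\gamma=\kappa^2/(128(k+L+1))$. Both $n$ and $1/\gamma$ are $2^{O(k\log k)}$. □

In this market the half-rebalanced portfolio is profitable but not log-optimal, which is why part 3 of Theorem 1 does not apply.

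### 4.2. Transfer Matrices of Rank Two

A matrix with two distinct rows lets even a single route carry one bit of memory.

*Proof.* **(Theorem 5, part 2)** Let $\tau=1/(100d^2)$. Each period displays one symbol. A symbol is either a pair $(j,e)\in\{1,\dots,d\}\times\{0,1\}$, of weight $(1-\tau)/(2d)$, or a label $\pm1$, of weight $\tau/2$. Each pair has two stocks, $(j,e,0)$ and $(j,e,1)$, and each label has one stock. The stocks of the displayed symbol have price relative equal to the reciprocal of its weight. All other stocks have price relative $0$.

**The market.** First decide, independently for each period, whether it shows a label (with probability $\tau$) or a uniform index $j$. A *word* is a stretch of indices together with the label that ends it. Call a finished word *complete* if it contains all $d$ indices.

For each complete word, draw a sample $(x,\ell)$ and use $\ell$ as its label. Choose its bits $e$ uniformly, subject to the bits at index $j$ having sum $x_j$ modulo $2$, for every $j$. Choose all remaining bits and labels uniformly. In the null case the symbols are then independent and distributed according to their weights, so the market is fair.

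**The benchmark.** For $\pi\in\{0,1\}$, define a portfolio $\mu_\pi$. It puts $(1-\tau)/(2d)$ on each stock $(j,e,\pi)$, puts $3\tau/4$ on the label $(-1)^\pi$, and puts $\tau/4$ on the other label. Let the row of $\mathbf M$ for stock $(j,e,\pi)$ be $\mu_{\pi\oplus es_j}$, where $s_j$ is now the $j$th bit of the secret. Let the two label rows and $\mathbf h_1$ be $\mu_0$. Then $\mathbf M$ has rank two.

Exactly one term of (1) is nonzero, so $V=W$. Periods that display a pair leave the wealth unchanged. At the label of a complete word, the strategy holds $\mu_{\langle s,x\rangle}$. In the planted case its expected log-gain there is

$$\tfrac34\log\tfrac32+\tfrac14\log\tfrac12>0.13.$$

At any other label its expected log-gain is $\frac12\log\frac34>-0.15$.

A new word ends before a given index appears with probability at most $\tau d$. So it ends incomplete with probability at most $\tau d^2=1/100$. The expected number of labels is $\tau T$, and the expected number of words begun is at most $1+\tau T$. Therefore

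$$\mathbb E\log V\ge0.13\,\tau T-0.28\,\frac{1+\tau T}{100}\ge\frac{\tau T}{10}-1.$$

Lemma 6 applies with $n$, $R$ and $1/\gamma$ all polynomial in $d$. □

## 5. Conclusions

Efficient universality for constant-rebalanced portfolios depends on the rebalancing being complete. If LPN is subexponentially hard, it already fails for half rebalancing, in the bounded markets where the Online Newton Step has logarithmic regret. The tracking guarantee of partial rebalancing survives. Taking profits attains it for an unknown target, and solves Freund's problem in linear time with an excess regret that is sublinear in the number of switches.

We do not know whether the term $\sqrt{Km\log(n/m)}$ is necessary for polynomial-time algorithms. Part 1 of Theorem 5 also leaves room for a quasi-polynomial algorithm against the whole wealth. Our results are theoretical and ignore commissions, so the behavior of Take-Profit on market data remains to be tested.
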